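\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{A Short Correctness Proof for the Homotopy Method\\ in Convex Optimization}
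\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear function can be maximized over a convex set by deforming a simple set
into the given one and tracking the maximizer. The main theorem of Klingler and
Netzer justifies this method: the maximizers form the unique solution of an
explicit initial value problem.

In this work, we give a shorter proof by tracking the minimizer along with the
maximizer. It uses the existence of supporting hyperplanes, one block triangular
matrix, and the implicit function theorem. It needs no theory of differential
equations, and two derivatives suffice instead of three. We also show by example
that the original argument's final passage to the limit is not valid in general,
and we prove a replacement that covers its applications.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

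Homotopy methods solve a difficult problem by connecting it to an easy one.
Klingler and Netzer \cite{KN} apply this principle to the feasible set of a
convex program. They join a simple convex set $C_0$ to the target $C_1$ by a
family $(C_t)_{t\in[0,1]}$, and derive a differential equation for the maximizer
of a linear function on $C_t$. Their main result \cite[Theorem~6]{KN} states that
this equation, started at the optimal point of $C_0$, has exactly one solution,
and that this solution stays optimal.

In this paper, we give a short proof of that result, built on one observation:
\begin{quote}
\emph{Each feasible set has just two stationary boundary points, its top and its
bottom. If both are continued in time, the higher one must be the maximizer.}
\end{quote}
More precisely, we take the objective function as the height coordinate. The
stationarity equations then have a block triangular Jacobian, so both points can
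be continued by the implicit function theorem. Comparing their heights shows that
the maximizer depends differentiably on $t$, and the differential equation follows
by the chain rule.

\paragraph{Related work}
The only earlier proof we know is the one in \cite{KN}. It expresses the Lagrange
conditions by $2\times2$ minors \cite[Lemma~4]{KN}, shows that the resulting
coefficient matrix has trivial kernel \cite[Lemma~5]{KN}, and glues local
solutions provided by the Picard--Lindel\"of theorem. From that paper we take the
setting, the differential equation, and the use of regularity to keep a local path
on the boundary.

Passing between a system of equations and its differentiated form is the basis of
numerical continuation and goes back to Davidenko \cite{Da} (see \cite{AG}).
Applying the implicit function theorem to optimality conditions is classical in
sensitivity analysis \cite{Fi} and standard in time-varying convex optimization
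\cite{Si}. We claim neither idea. The particular difficulty here is that the
describing function need not be concave, and does not determine the feasible set.
The paths of maximizers and minimizers together overcome this.

Furthermore, central paths of smooth convex programs are known to oscillate
\cite{GGK} and even to have no limit \cite{BP}. Example~\ref{ex:oscillation} shows
the same phenomenon for the present method.

\paragraph{Main contributions}
\begin{enumerate}[label=(\roman*)]
\item We prove \cite[Theorem~6]{KN} without using any result of that paper, and
with one derivative less (Theorem~\ref{thm:main}). As in the original proof, the
solution is defined on $[0,1)$.
\item The original proof ends by asserting that the solution converges to an
optimal point of $C_1$ as $t\uparrow1$. Under the stated hypotheses this is false
(Examples~\ref{ex:wrong} and~\ref{ex:oscillation}), so the theorem cannot hold on
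the closed interval. We show that if $C_t\to C_1$, then the optimal values
converge and every accumulation point of the path is optimal
(Proposition~\ref{prop:end}).
\end{enumerate}

\paragraph{Overview}
Section~\ref{sec:path} contains the setting and the entire proof of the main
theorem. Section~\ref{sec:end} deals with the time $t=1$, and
Section~\ref{sec:outlook} lists open questions. Appendix~\ref{app:sets} verifies
that $C_t\to C_1$ for both classes of homotopies constructed in \cite{KN}.

\section{The Path of Optimal Points}\label{sec:path}

We proceed in three stages:
\begin{itemize}
\item Section~\ref{ssec:setting} recalls the definitions and the initial value
problem from \cite{KN}.
\item Section~\ref{ssec:height} rewrites the equations with the objective as a
coordinate.
\item Section~\ref{ssec:proof} proves the main theorem.
\end{itemize}

\subsection{Smooth Descriptions and Problem Statement}\label{ssec:setting}

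Throughout, $f(\bx)=\langle\bb,\bx\rangle$ is a non-zero linear function on
$\R^n$, and $(C_t)_{t\in[0,1]}$ is a family of \emph{convex bodies}, i.e.\ compact
convex subsets of $\R^n$ with non-empty interior.

\begin{definition}[Smooth description]
A $C^1$ function $q\colon\R^n\to\R$ is a \emph{smooth description} of a convex
body $C$ if $q=0$ and $\nabla q\neq0$ everywhere on $\partial C$. A $C^2$ function
$q$ is \emph{strictly quasi-concave} at $\bx$ if $\nabla^2q(\bx)$ is negative
definite on $\nabla q(\bx)^\perp$.
\end{definition}

A smooth description may have further zeros away from $\partial C$.

\begin{definition}[Regular homotopy]
A $C^1$ function $p\colon[0,1]\times\R^n\to\R$, $(t,\bx)\mapsto p_t(\bx)$, is a
\emph{homotopy of smooth descriptions} if $p_t$ is a smooth description of $C_t$
for each $t<1$.\footnote{The first arXiv version of \cite{KN} also requires this
for $t=1$. We use the weaker requirement of the revised version.}
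It is \emph{regular} if the following holds for every $s\in[0,1]$ and
$\varepsilon>0$, with $J=[s-\varepsilon,s+\varepsilon]\cap[0,1]$. Whenever a $C^1$
path $(\bx_t)_{t\in J}$ satisfies $p_t(\bx_t)=0$ on $J$ and
$\bx_s\in\partial C_s$, it satisfies $\bx_t\in\partial C_t$ on $J$.
\end{definition}

Let $p$ be $C^2$, fix an index $k$ with $b_k\neq0$, and define the $C^1$ map
\[
F(\bx,t)\coloneqq
\Big(p_t(\bx),\ \big(b_k\,\partial_ip_t(\bx)-b_i\,\partial_kp_t(\bx)\big)_{i\neq k}\Big)
\in\R^n .
\]
The differential equation of \cite{KN} is
\begin{equation}\label{eq:ode}
K(\ba_t,t)\,\frac{\diff\ba_t}{\diff t}+m(\ba_t,t)=0,
\qquad\text{where } K\coloneqq D_{\bx}F \text{ and } m\coloneqq\partial_tF .
\end{equation}
By the chain rule, \emph{a differentiable path solves \eqref{eq:ode} if and only
if $F(\ba_t,t)$ is constant.}

\subsection{The Objective Function as Height}\label{ssec:height}

Introduce linear coordinates $(\by,z)\in\R^{n-1}\times\R$ by
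\[
\bx=\sum_{i\neq k}y_i\,(b_k\be_i-b_i\be_k)+z\,\frac{\be_k}{b_k}.
\]
The definitions above are invariant under linear changes of coordinates, and now
\begin{equation}\label{eq:height}
f=z,\qquad F=(p_t,\nabla_{\by}p_t).
\end{equation}
Thus $F$ vanishes at a point of $\partial C_t$, $t<1$, exactly when $\nabla p_t$
is vertical there. The next lemma gives the geometric meaning of this condition.
It is used without proof in \cite{KN}.

\begin{lemma}\label{lem:support}
If $q$ is a smooth description of a convex body $C$ and $\bx\in\partial C$, then
$\bx+\nabla q(\bx)^\perp$ is the unique supporting hyperplane of $C$ at $\bx$.
\end{lemma}

\begin{proof}
Every boundary point of a convex body lies on a supporting hyperplane
\cite[Section~11]{Ro}. Let $\bu$ be the outer normal of any such hyperplane at
$\bx$, and suppose that $\bu$ is not parallel to $\bg\coloneqq\nabla q(\bx)$. As
$C$ has interior points, there is $\bv$ with $\bx+\bv\in C$ and
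$\langle\bg,\bv\rangle\neq0$. Choose $\bw$ with
$\langle\bg,\bw\rangle=\langle\bg,\bv\rangle$ and $\langle\bu,\bw\rangle>0$. For
$0<r\leqslant1$, the segment from $\bx+r\bv\in C$ to $\bx+r\bw\notin C$ meets
$\partial C$, so it contains a zero of $q$. But
$q=r\langle\bg,\bv\rangle+o(r)$ uniformly on this segment, a contradiction for
small $r$.
\end{proof}

\subsection{Existence and Uniqueness of the Path}\label{ssec:proof}

We use the implicit function theorem \cite[Theorem~9.28]{Ru} in its usual form: if
$F(\bx,s)=0$ and $D_{\bx}F(\bx,s)$ is invertible, then near $(\bx,s)$ the zero set
of $F$ is the graph of a $C^1$ path $t\mapsto\bx_t$.\footnote{For $s=0$, first
extend $F$ to a $C^1$ map by $F(\bx,-t)\coloneqq2F(\bx,0)-F(\bx,t)$. The same
reflection works at $s=1$.}

\begin{theorem}\label{thm:main}
Let $p$ be a homotopy of smooth descriptions for the convex bodies
$(C_t)_{t\in[0,1]}$, and assume that
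\begin{itemize}
\item $p$ is regular,
\item $p$ is of class $C^2$,
\item for $t<1$, the function $p_t$ is strictly quasi-concave at every point of
$\partial C_t$.
\end{itemize}
Then $f$ has exactly one maximizer $\ba_t$ on $C_t$ for every $t\in[0,1)$. The
path $t\mapsto\ba_t$ is $C^1$, and it is the unique solution of \eqref{eq:ode} on
$[0,1)$ with initial value $\ba_0$.
\end{theorem}

\begin{proof}
\emph{Top and bottom.} For $t<1$, let
$Z_t\coloneqq\{\bx\in\partial C_t\mid F(\bx,t)=0\}$. By \eqref{eq:height} and
Lemma~\ref{lem:support}, $Z_t$ consists of the boundary points with a horizontal
supporting hyperplane, i.e.\ of the maximizers and minimizers of $f$ on $C_t$. At
such a point $\nabla p_t$ is vertical and non-zero. Hence $\partial_zp_t\neq0$, and
strict quasi-concavity says that $\nabla^2_{\by}p_t$ is negative definite. So
\begin{equation}\label{eq:triangular}
\frac{\partial F}{\partial(z,\by)}=
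\begin{bmatrix}\partial_zp_t&0\\ \ast&\nabla^2_{\by}p_t\end{bmatrix}
\end{equation}
is invertible, and the implicit function theorem applies. In particular, the points
of $Z_t$ are isolated. The maximizers form a non-empty convex set, so there is
exactly one, say $\ba_t$. Likewise there is exactly one minimizer $\ba_t^-$. Thus
\[
Z_t=\{\ba_t,\ba_t^-\},
\]
and $f(\ba_t)>f(\ba_t^-)$ because $C_t$ has interior points.

\emph{Existence.} Fix $s<1$. Near $(\ba_s,s)$ and $(\ba_s^-,s)$, the zeros of $F$
form $C^1$ paths $\bx_t$ and $\bx_t^-$. For $t$ close to $s$, both lie in $Z_t$ by
regularity, and $f(\bx_t)>f(\bx_t^-)$ by continuity. This forces $\bx_t=\ba_t$.
Hence $t\mapsto\ba_t$ is $C^1$, and it solves \eqref{eq:ode} since
$F(\ba_t,t)=0$.

\emph{Uniqueness.} Any solution $\bc$ with $\bc_0=\ba_0$ satisfies $F(\bc_t,t)=0$.
We have just seen that all zeros of $F$ near $(\ba_s,s)$ are of the form
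$(\ba_t,t)$. So $\{t\mid\bc_t=\ba_t\}$ is open in $[0,1)$. It is also closed and
contains $0$, and therefore equals $[0,1)$.
\end{proof}

\begin{remark}\label{rem:compare}
Compared with \cite{KN}, the following steps have disappeared.
\begin{enumerate}[label=(\roman*)]
\item There are no Lagrange multipliers, and both linear algebra lemmas are
replaced by inspection of \eqref{eq:triangular}.
\item No differential equation is solved, so there is no Lipschitz condition to
check and nothing to glue. This is what saves the third derivative.
\item We need not know beforehand that strict quasi-concavity makes the maximizer
unique. This also follows from \eqref{eq:triangular}.
\item We need not exclude separately that a path switches from the top to the
bottom. The argument for this in \cite{KN} tacitly uses that $C_t$ varies
continuously, which would first have to be derived from the hypotheses. The
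inequality $f(\bx_t)>f(\bx_t^-)$ takes its place.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:closed}
If $p_1$ is also a smooth description of $C_1$ and strictly quasi-concave on
$\partial C_1$, then the same proof gives Theorem~\ref{thm:main} on $[0,1]$.
\end{remark}

\section{The Endpoint of the Homotopy}\label{sec:end}

We now turn to the limit $t\uparrow1$. Section~\ref{ssec:target} explains in which
sense the path solves the target problem, and Section~\ref{ssec:examples} shows why
the hypotheses of Theorem~\ref{thm:main} do not give an optimal limit point.

\subsection{Solving the Target Problem}\label{ssec:target}

\begin{proposition}\label{prop:end}
In the situation of Theorem~\ref{thm:main}, assume that $C_t\to C_1$ in the
Hausdorff metric as $t\uparrow1$. Then $f(\ba_t)\to\max_{C_1}f$, the path is
bounded, and each of its accumulation points as $t\uparrow1$ maximizes $f$ on
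$C_1$. In particular, if the maximizer on $C_1$ is unique, then $\ba_t$ converges
to it.
\end{proposition}

\begin{proof}
Let $\delta_t$ be the Hausdorff distance between $C_t$ and $C_1$. All claims follow
from compactness of $C_1$ and the bounds
\[
\dist(\ba_t,C_1)\leqslant\delta_t,\qquad
\big|\max_{C_t}f-\max_{C_1}f\big|\leqslant\Vert\bb\Vert\,\delta_t . \qedhere
\]
\end{proof}

By Appendix~\ref{app:sets}, the additional assumption holds for the semidefinite,
hyperbolic, and single-constraint homotopies of \cite{KN}.

\subsection{Examples Without an Optimal Limit}\label{ssec:examples}

Both examples use the convex, non-decreasing $C^3$ function
$\varphi(r)\coloneqq\max(r-1,0)^4$. In both, $p$ is $C^3$ as required in \cite{KN},
and $C_t\coloneqq\{p_t\geqslant0\}$ for all $t\in[0,1]$. Note that a concave $C^1$
function $q$ that is positive somewhere has non-zero gradient at each of its zeros,
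so that $\partial\{q\geqslant0\}=\{q=0\}$.

\begin{example}[The limit need not be optimal]\label{ex:wrong}
Let $\Vert\bb\Vert=1$ and
\[
p_t(\bx)\coloneqq(1-t)\big((1-t)^2-\Vert\bx\Vert^2\big)
-\varphi\big(\Vert\bx-\bb\Vert^2\big).
\]
For $t<1$, the Hessian of $p_t$ is negative definite, $p_t(\mathbf0)>0$, and $C_t$
lies in the ball of radius $1-t$ around $\mathbf0$. The target $C_1$ is the unit
ball around $\bb$. A continuous path of zeros lies on $\partial C_t$ for $t<1$, and
can reach the time $t=1$ only at $\mathbf0\in\partial C_1$. So $p$ is regular, and
all hypotheses of Theorem~\ref{thm:main} hold. However, $\ba_t=(1-t)\bb$ converges
to $\mathbf0$, which is the \emph{minimizer} of $f$ on $C_1$.
\end{example}

\begin{example}[The limit need not exist]\label{ex:oscillation}
Let $f(y,z)=z$ on $\R^2$ and
\[
p_t(y,z)\coloneqq1-z^2-\varphi(y^2)
-e^{-1/(1-t)}\Big(y-\sin\frac1{1-t}\Big)^2 .
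\]
The last term is read as $0$ for $t=1$. It is smooth, since all its derivatives
tend to $0$ locally uniformly as $t\uparrow1$. Every $p_t$ is concave with
$p_t(0,0)\geqslant1-e^{-1}>0$, and every $C_t$ lies in the compact set $C_1$. Hence
$p_t$ is a smooth description with $\partial C_t=\{p_t=0\}$ for all $t\in[0,1]$,
and $p$ is regular. For $t<1$ the Hessian is negative definite. So all hypotheses
of Theorem~\ref{thm:main} hold, and $C_t\to C_1$ by Proposition~\ref{prop:sets}(i).
Since $z\leqslant1$ on $C_t$, the optimal point is
\[
\ba_t=\Big(\sin\frac1{1-t},\ 1\Big).
\]
This path has no limit, so the initial value problem has no solution on $[0,1]$.
\end{example}

\section{Conclusion and Open Questions}\label{sec:outlook}

We have derived the main theorem of \cite{KN} from the implicit function theorem by
following the top and the bottom of the feasible set together
(Theorem~\ref{thm:main}). When the feasible sets converge, the path yields the
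optimal value of the target problem (Proposition~\ref{prop:end}), although it may
have no limit. Two questions remain:
\begin{itemize}
\item Our count of two stationary points uses that $f$ is linear and that the
boundary is smooth. Is there an equally short argument for concave objectives (see
\cite[Remark~7]{KN}), or for several constraints?
\item The diagonal blocks of \eqref{eq:triangular} may degenerate as
$t\uparrow1$. How fast can this happen for hyperbolic programs, in terms of the
degree and the dimension?
\end{itemize}

\begin{thebibliography}{9}

\bibitem{AG}
E.~L. Allgower and K.~Georg.
\emph{Numerical Continuation Methods: An Introduction}. Springer, 1990.

\bibitem{BP}
J.~Bolte and E.~Pauwels.
Curiosities and counterexamples in smooth convex optimization.
\emph{Math. Program.}, 195:553--603, 2022.

\bibitem{Da}
D.~F. Davidenko.
On a new method of numerical solution of systems of nonlinear equations.
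\emph{Dokl. Akad. Nauk SSSR}, 88:601--602, 1953.

\bibitem{Fi}
A.~V. Fiacco.
Sensitivity analysis for nonlinear programming using penalty methods.
\emph{Math. Program.}, 10:287--311, 1976.

\bibitem{GGK}
J.~C. Gilbert, C.~C. Gonzaga, and E.~Karas.
Examples of ill-behaved central paths in convex optimization.
\emph{Math. Program.}, 103:63--94, 2005.

\bibitem{KN}
A.~Klingler and T.~Netzer.
Homotopy methods for convex optimization. arXiv:2403.02095, 2024.

\bibitem{Ro}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Ru}
W.~Rudin.
\emph{Principles of Mathematical Analysis}. McGraw-Hill, 3rd edition, 1976.

\bibitem{Si}
A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis.
Time-varying convex optimization: Time-structured algorithms and applications.
arXiv:2006.08500, 2020.

\end{thebibliography}

\appendix

\section{Convergence of the Feasible Sets}\label{app:sets}

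This appendix is not needed for Theorem~\ref{thm:main}. It checks the assumption of
Proposition~\ref{prop:end}. Case (i) below covers a single concave constraint
\cite[Section~3.2]{KN}, and case (ii) covers semidefinite and hyperbolic programs
\cite[Section~3.1]{KN}.

Recall that a polynomial $q$ is \emph{real zero} if $q(\mathbf0)>0$ and
$r\mapsto q(r\bx)$ has only real roots for every $\bx$. The set $\mathcal R(q)$
consists of those $\bx$ for which none of these roots lies in $[0,1)$.

\begin{proposition}\label{prop:sets}
Let $p$ be a regular homotopy of smooth descriptions for the convex bodies
$(C_t)_{t\in[0,1]}$. Then $C_t\to C_1$ in the Hausdorff metric in each of the
following cases:
\begin{enumerate}[label=(\roman*)]
\item $p_1$ is a smooth description of $C_1$.
\item The $p_t$ are real zero polynomials of bounded degree, and
$C_t=\mathcal R(p_t)$ for all $t\in[0,1]$.
\end{enumerate}
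\end{proposition}

\begin{proof}
(i) Let $\bx\in\partial C_1$. The implicit function theorem, applied to
$(r,t)\mapsto p_t(\bx+r\nabla p_1(\bx))$ at $(0,1)$, gives a $C^1$ path of zeros
ending at $\bx$. By regularity, $\dist(\bx,\partial C_t)\to0$. As
$C_1=\conv\partial C_1$, the functions $\dist(\,\cdot\,,C_t)$ tend to $0$ on $C_1$.
They do so uniformly, being $1$-Lipschitz.

Conversely, suppose there are $\delta>0$, times $t_j\uparrow1$, and points
$\bq_j\in C_{t_j}$ with $\dist(\bq_j,C_1)\geqslant\delta$. Since $C_{t_j}$ is
convex and contains points close to $C_1$, we may assume that equality holds. After
passing to a subsequence, $\bq_j\to\bq\notin C_1$. The segment from $\bq$ to an
interior point of $C_1$ meets $\partial C_1$ in a point $\bx$, which is interior to
$D\coloneqq\conv(C_1\cup\{\bq\})$. Choose $\bx_j\in\partial C_{t_j}$ with
$\bx_j\to\bx$, and outer unit normals $\bu_j$ at these points. Along a further
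subsequence, $\bu_j\to\bu$. Every point of $C_1\cup\{\bq\}$ is a limit of points of
$C_{t_j}$, so $\langle\bu,\,\cdot-\bx\rangle\leqslant0$ on $D$. This is impossible
for an interior point $\bx$.

(ii) Let $d$ exceed all the degrees. The polynomial
$\lambda\mapsto\lambda^dp_t(\bx/\lambda)$ has only real roots, one of which is $0$.
Its coefficients are continuous in $(t,\bx)$, and the leading one is
$p_t(\mathbf0)>0$. Hence its largest root $\gamma_t(\bx)$ is continuous in
$(t,\bx)$. Moreover, $\gamma_t$ is positively homogeneous and
$C_t=\{\gamma_t\leqslant1\}$. As $C_t$ is bounded, $\gamma_t>0$ on the unit sphere.
The radial functions $1/\gamma_t$ of the sets $C_t$ therefore converge uniformly on
the sphere to $1/\gamma_1$, which gives $C_t\to C_1$.
\end{proof}

\end{document}
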